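# The Price of Confidence in KL-Regularized Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization makes logarithmic regret possible in multi-armed bandits without any gap assumption. In the best known guarantee that holds with probability $1-\delta$, however, the leading term $\eta K\log T$ is multiplied by $\log(KT/\delta)$. Here $K$ is the number of arms, $T$ the horizon and $\eta$ the inverse temperature. We determine the true cost of confidence. For every reference policy and all sufficiently long horizons, the least regret that can be guaranteed with probability $1-\delta$ is
$$\Theta\big(\eta K\log T+\Gamma\log(1/\delta)\big),$$
with universal constants. The price $\Gamma$ has order $\eta$ for $\eta\le1$, order $e^\eta/\eta$ for $1\le\eta\le\log K$, and order $K(1+\eta-\log K)/\log K$ beyond. For $\eta\ge(1+\epsilon)\log K$ and $K\to\infty$, we find its exact asymptotic value, $2K(\eta/\log K-1)$. The optimal algorithm is deliberately not optimistic: it lowers every upper confidence bound by $\eta^{-1}\log K$. We also show that, unlike in unregularized bandits, a single algorithm can have logarithmic regret and an exponential regret tail. The best scale of that tail is $\Theta((e^\eta-1-\eta)/\eta)$, so knowledge of $\delta$ is dispensable exactly when $\eta\le\log K+O(1)$.

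## 1 Introduction

The objective $J(\pi)=\mathbb E_\pi r-\eta^{-1}\mathsf{KL}(\pi\|\pi^{\mathsf{ref}})$ rewards a policy while keeping it near a reference policy, and is standard in language-model fine-tuning. Zhao et al. (2025) showed that an optimistic algorithm, KL-UCB, has polylogarithmic regret for this objective. For $K$-armed bandits, Ji et al. (2026) obtained a high-probability bound that is linear in $K$. With $\ell=\log(1/\delta)$, their proof gives
$$\mathrm{Regret}(T)=O\big(\eta\,(\log(KT)+\ell)\,(K\log T+\ell)\big).$$
They also gave a lower bound of order $\eta K\log T$ in expectation. They conjectured that the gap comes mainly from the union bound that a high-probability statement requires.

That lower bound does not involve $\delta$, and intuition points both ways. A regularized policy keeps sampling every arm, so bad luck should correct itself. On the other hand, an underestimated arm is sampled exponentially less often than it should be, so the correction may be very slow. We therefore ask:

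> *How much KL-regularized regret does a learner have to pay for confidence?*

Our contributions are as follows.

- **The minimax quantile.** We prove matching bounds of order $\eta K\log T+\Gamma\ell$, where
$$\Gamma\asymp\begin{cases}\eta,&\eta\le1,\\ e^\eta/\eta,&1\le\eta\le\log K,\\ K(1+\eta-\log K)/\log K,&\eta\ge\log K.\end{cases}\tag{1}$$
The cost of confidence is additive, and it is absorbed by the first term whenever $\delta\ge T^{-\log K}$.
- **The sharp constant.** With many arms and $\eta\ge(1+\epsilon)\log K$, the optimal coefficient of $\ell$ is $(2+o(1))K(\eta/\log K-1)$. It is attained by subtracting $\eta^{-1}\log K$ from the usual upper confidence bound.
- **Typical regret against tail risk.** We quantify how much typical regret is needed to buy a lighter tail. In particular, an algorithm that serves all $\delta$ at once must pay a price exponential in $\eta$, even with two arms.

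**Table 1.** Bounds for KL-regularized bandits, up to universal constants. Lower bounds assume a sufficiently long horizon.

| Type | Source | Guarantee | Regret |
|---|---|---|---|
| Upper | Ji et al. (2026) | given $\delta$ | $\eta(\log(KT)+\ell)(K\log T+\ell)$ |
| Lower | Ji et al. (2026) | expectation | $\eta K\log T$ |
| Both | Corollary 4.2, Theorem 5.2 | given $\delta$ | $\eta K\log T+\Gamma\ell$ |
| Upper, with optimal coefficient of $\ell$ | Corollaries 4.3 and 5.4 | all $\delta$ at once | $\eta K\log T+\frac{e^\eta-1-\eta}{\eta}\ell$ |

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ hides only such constants. We write $x_+=x\vee0$ and $[x]_{[0,1]}=x_+\wedge1$. Throughout, $L=\log K$, $\ell=\log(1/\delta)$, and
$$\phi(x)=e^x-1-x,\qquad \psi(x,y)=x\log(x/y)-x+y.$$

## 2 Related Work

**Regret tails in multi-armed bandits.** Audibert et al. (2009) and Salomon and Audibert (2011) studied deviations of the regret of index policies. Without regularization, logarithmic regret forces heavy tails (Fan and Glynn, 2025; Simchi-Levi et al., 2022). Gerchinovitz and Lattimore (2016) proved lower bounds of order $\sqrt{KT\ell}$, and separated algorithms that know $\delta$ from those that do not; see also Lattimore and Szepesvári (2020, Chapter 17). Their separation concerns the power of $\ell$, whereas ours concerns its coefficient. We take the term *minimax quantile* from Ma et al. (2024).

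**Bandits with KL regularization.** The closest work is Ji et al. (2026), whose setting we adopt. Wang and Zhang (2026) observed that its lower bound needs modification for small $\eta$, and proved an $\Omega(\min\{\eta K,\sqrt{KT}/\log K\})$ bound in expectation. Our lower bounds cover all $\eta>0$.

Greedy and nearly greedy sampling were analyzed by Wu et al. (2025) and Pedramfar and Ravanbakhsh (2025, 2026). In the bounds of Wu et al. (2025) and Pedramfar and Ravanbakhsh (2026) for such rules, a factor exponential in $\eta$ multiplies the leading term. We show that for $\eta\le\log K$ such a factor is unavoidable for every algorithm, but only in front of $\ell$.

## 3 Problem Setup

There are $K\ge2$ arms with unknown means $r(a)\in[0,1]$. The $n$-th pull of arm $a$ returns $r(a)+\varepsilon_{a,n}$, where the $\varepsilon_{a,n}$ are independent, centered and $1$-sub-Gaussian. The learner knows $\eta>0$ and a reference policy $\pi^{\mathsf{ref}}$ of full support. In round $t$ it chooses a policy $\pi_t$, possibly using internal randomness, and pulls $a_t\sim\pi_t$. Let $N_t(a)$ count the pulls of $a$ in the first $t$ rounds.

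The maximizer of $J$ is $\pi_r^*\propto\pi^{\mathsf{ref}}e^{\eta r}$. Substituting it into $J$ gives
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[J(\pi_r^*)-J(\pi_t)\big]=\frac1\eta\sum_{t=1}^T\mathsf{KL}(\pi_t\|\pi_r^*).\tag{2}$$
An algorithm is **$(R,\delta)$-safe** at horizon $T$ if $\mathbb P(\mathrm{Regret}(T)>R)\le\delta$ on every instance. For fixed $K,\eta,\pi^{\mathsf{ref}}$, the **minimax quantile** $Q(T,\delta)$ is the infimum of the $R$ for which such an algorithm exists.

Our results are stated through the quantities
$$A(s)=\frac{\eta\,\phi(s)}{s^2},\qquad B(s)=2K\Big(\frac\eta s-1\Big),\qquad s_*=\eta\wedge L,\qquad \Gamma=A(s_*)+B(s_*).$$
The function $A$ is increasing, and
$$\frac\eta2\le A(s)\asymp\frac{\eta e^s}{1+s^2},\qquad \Gamma\le\frac{C\eta K}{L}.\tag{3}$$
This gives (1). Conditions on the horizon use $\Lambda=(1+\eta)/\min_a\pi^{\mathsf{ref}}(a)$, which is at least $K$.

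## 4 Algorithm and Regret Analysis

### 4.1 Algorithm Description

> **Algorithm 1 (KL-UCB with slack).** Input: $\eta$, $\pi^{\mathsf{ref}}$, $\delta\in(0,1)$, and a slack $s\in[s_*,\eta]$.
>
> In each round $t=1,2,\dots$:
> 1. For an arm $a$ that has not been pulled, set $\hat r(a)=1$. For an arm with $n\ge1$ pulls and empirical mean $\bar r(a)$, set
> $$\hat r(a)=\max\Big\{\big[\bar r(a)+b_n\big]_{[0,1]}-\frac s\eta,\ \ \Big[\bar r(a)+\frac\eta n\Big]_{[0,1]}\Big\},\qquad b_n=\sqrt{\frac{2\log(Kn(n+1)/\delta)}{n}}.$$
> 2. Pull $a_t\sim\pi_t$, where $\pi_t\propto\pi^{\mathsf{ref}}e^{\eta\hat r}$.

The first entry of the maximum is an anytime version of the KL-UCB index, lowered by $s/\eta$. It allows the weight of an arm to be too small, but only by a factor $e^s$. The second entry does not depend on $\delta$. A bonus of its form appears in the K-learning algorithm of O'Donoghue (2021).

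The reason for the slack is that optimism is paid for on all $K$ arms, whereas the arms share a single budget of $\ell$ nats of bad luck. The two costs are roughly balanced when $e^s\approx K$. When $s=\eta$, the first entry is never positive, so the algorithm does not use $\delta$.

### 4.2 Theoretical Guarantee

**Theorem 4.1.** Let
$$\bar R(T)=C\eta K\log(eT)+\mathbb 1\{s<\eta\}\Big(B(s)+\frac{C\eta K}{s^2}\Big)\ell .$$
On every instance there is an event $\mathcal E$ of probability at least $1-\delta$, and of probability one if $s=\eta$, such that Algorithm 1 satisfies:

1. $\mathbb E[\mathrm{Regret}(T)\mathbb 1_{\mathcal E}]\le\bar R(T)$ for every $T$;
2. for every $\xi>0$,
$$\mathbb P\big(\mathcal E\cap\{\exists T:\ \mathrm{Regret}(T)>\bar R(T)+CA(s)\xi\}\big)\le4e^{-\xi}.$$

Thus $B(s)\ell$ is a cost paid on typical runs, and $A(s)$ is the scale of the tail. For the first corollary below, take $\xi=\log(8/\delta)$ and use (3).

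**Corollary 4.2 (Given $\delta$).** Run Algorithm 1 with $s=s_*$ and confidence parameter $\delta/2$. With probability at least $1-\delta$, for all $T$,
$$\mathrm{Regret}(T)\le C\eta K\log(eT)+\Big[2K\Big(\frac{\eta}{\log K}-1\Big)_++CA(s_*)\Big]\log\frac1\delta .$$

**Corollary 4.3 (All $\delta$ at once).** With $s=\eta$, the expected regret is at most $C\eta K\log(eT)$. Moreover, for every $\xi>0$,
$$\mathbb P\Big(\exists T:\ \mathrm{Regret}(T)>C\eta K\log(eT)+C\,\frac{e^\eta-1-\eta}{\eta}\,\xi\Big)\le4e^{-\xi}.$$

Algorithm 1 still takes a union bound over arms and sample sizes, so the union bound by itself does not cause the $\log^2T$ of Ji et al. (2026). The next proposition shows that no sharper analysis of their algorithm can remove that factor.

**Proposition 4.4.** Fix $K,\eta,\pi^{\mathsf{ref}}$, and let $T\to\infty$ with $\log(KT/\delta)\le T^{1/4}$. When all rewards equal zero, KL-UCB (Ji et al., 2026, Algorithm 1) satisfies, with probability tending to one,
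$$\mathrm{Regret}(T)\ge\Big(\frac D2-o(1)\Big)\eta\log T\,\log\frac{KT}\delta,\qquad D=K-\Big(\sum_a\sqrt{\pi^{\mathsf{ref}}(a)}\Big)^2.$$

For example, $D=K/2-\sqrt{K-1}$ if one arm has reference mass $1/2$ and the others have equal mass.

### 4.3 Proof Sketch of Theorem 4.1

The regret decomposition of Zhao et al. (2025) requires optimism. We use instead a bound that holds for errors of either sign: a round costs at most $\eta^{-1}\mathbb E_{\pi_t}\phi(\eta(r-\hat r))$. After expectations are replaced by realized pulls, this becomes a sum of $K$ independent terms. Each term has three parts.

**Small errors.** These cost $\eta$ times the sum of squared running means of the noise. Bounding each mean separately would produce the product $\ell\log T$. By Hardy's inequality the averaging operator has norm at most $2$, so the total over all arms is $O(\eta K\log T+\eta\ell)$.

**Large underestimates.** An error of $-u/\eta$ costs about $e^u/\eta$ per pull. Sustaining it takes about $u^2/(2\eta^2)$ nats of bad luck per pull. The slack enforces $u\le s$, so the cost per nat is $O(A(s))$.

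**The lowered bonus.** It costs about $\sum_n((b_n\wedge1)-s/\eta)_+\approx2\ell(\eta/s-1)$ per arm.

Appendix A gives the full proof.

## 5 Lower Bounds

The following results hold for every reference policy and use only standard Gaussian noise. The first shows that a tail scale of order $A(s)$ must be bought with typical regret of the order appearing in Theorem 4.1.

**Theorem 5.1 (Trade-off).** Let $s\in[s_*,\eta]$, $\delta\le2^{-64}$ and $T\ge\Lambda^2e^{2s}\ell$. If an algorithm is $(2^{-10}A(s)\ell,\delta)$-safe, then on some instance, with probability at least $3/4$,
$$\mathrm{Regret}(T)\ge c\Big(B(s)+\frac{\eta K}{1+s^2}\Big)\ell .$$

**Theorem 5.2 (Minimax quantile).** For all $K\ge2$, $\eta>0$, $\delta\le1/2$ and $T\ge\Lambda^6\log(e/\delta)$,
$$Q(T,\delta)\asymp\eta K\log T+\Gamma\log(1/\delta).$$

When the second term dominates, the bounds also agree in the leading constant.

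**Theorem 5.3 (Sharp constant).** For every $\epsilon>0$ there is an $M$ with the following property. If $K\ge M$, $\eta\ge(1+\epsilon)\log K$ and $M\log K\log T\le\ell\le T/\Lambda^M$, then
$$1-\epsilon\le\frac{Q(T,\delta)}{2K(\eta/\log K-1)\log(1/\delta)}\le1+\epsilon .$$

**Corollary 5.4 (All $\delta$ at once).** Fix $K,\eta,\pi^{\mathsf{ref}}$ and a function $g(T)=o(T)$. Suppose an algorithm, which may know $T$, satisfies
$$\mathbb P\big(\mathrm{Regret}(T)>g(T)+\sigma\xi\big)\le4e^{-\xi}$$
for all instances, all $T$ and all $\xi>0$. Then $\sigma\ge2^{-10}(e^\eta-1-\eta)/\eta$.

*Proof.* Suppose $\sigma<2^{-10}A(\eta)$, and take $\ell=T/(\Lambda^2e^{2\eta})$. For large $T$ the algorithm satisfies the hypothesis of Theorem 5.1 with $s=\eta$. Its regret is then linear in $T$ with probability at least $3/4$. This contradicts the assumed bound at $\xi=2$. ∎

**Remark 5.5.** For $\eta=L+w$ with $w\ge0$, the ratio of the two prices is
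$$\frac{A(\eta)}{\Gamma}\asymp\frac{L\,e^w}{(L+w)(1+w)}.$$
For $\eta\le L$ it equals one. So not knowing $\delta$ costs a constant factor exactly when $\eta\le\log K+O(1)$. With two arms and large $\eta$, it raises the price from order $\eta$ to order $e^\eta/\eta$.

## 6 Proof Overview of Hardness Results

**Why counting pulls is not enough.** The classical argument (Lai and Robbins, 1985) shows that each inferior arm must be pulled about $2\ell/\Delta^2$ times, and charges $\Delta$ per pull. Under regularization the optimal policy itself pulls every arm at a positive rate. Given enough time, any number of pulls is free.

**Deadlines.** We show that the pulls must come early. Suppose an arm has optimal probability $p$. Raising its mean by $u/\eta$ raises this probability to about $pe^u$. A learner that misses the change loses about $pe^u/\eta$ per round.

An $(R,\delta)$-safe learner must therefore collect $n(u)\approx2\ell\eta^2/u^2$ samples by round $\eta Re^{-u}/p$. By then the optimal policy of the original instance collects only about $\eta Re^{-u}$ samples. For large $u$, the learner has to oversample every such arm.

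**A continuum of deadlines.** One value of $u$ gives the correct order. For the sharp constant we impose all deadlines on the same run and add their costs through the convex dual of $\psi$. At the minimax value of $R$, the deadlines bind for $u$ above roughly $L$. The total cost is then about
$$\frac K\eta\int_L^\eta n(u)\,du=2K\Big(\frac\eta L-1\Big)\ell .$$
Appendix B gives the full proofs.

## 7 Conclusion and Future Work

Confidence has an additive price in KL-regularized bandits, and this price changes form at $\eta=\log K$. Below that value, a bonus that depends on $\delta$ is unnecessary. Above it, such a bonus is needed, and it should be lowered by $\eta^{-1}\log K$.

Our lower bounds require $T/\log(1/\delta)$ to exceed a polynomial in $\Lambda$, and our sharp constant requires many arms. Shorter horizons, the exact constant for fixed $K$, and the right slack under function approximation remain open.

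## Appendix A: Missing Proofs in Section 4

### A.1 Proof of Theorem 4.1

Let $\gamma=s/\eta\le1$ and $f(x)=\eta^{-1}\phi(-\eta x)$. The function $f$ is nonnegative, decreasing on $(-\infty,0]$ and increasing on $[0,\infty)$. It satisfies $f(0)=0$ and $f'\le1$. Also, $f(x)\le\eta x^2/2$ for $x\ge0$, and $f(x)\le\eta x^2$ for $x\ge-1/\eta$.

**Step 1: Decomposition.** Let $x=\hat r-r$ in round $t$. Since $\pi^*_r=\pi_te^{-\eta x}/\mathbb E_{\pi_t}e^{-\eta x}$,
$$\eta^{-1}\mathsf{KL}(\pi_t\|\pi_r^*)=\mathbb E_{\pi_t}x+\eta^{-1}\log\mathbb E_{\pi_t}e^{-\eta x}\le\mathbb E_{\pi_t}f(x).\tag{4}$$
Let $\bar\varepsilon_{a,n}$ be the mean of $\varepsilon_{a,1},\dots,\varepsilon_{a,n}$. After $n\ge1$ pulls, the error of arm $a$ is $x_{a,n}=y_{a,n}\vee z_{a,n}$, where
$$y_{a,n}=[r(a)+\bar\varepsilon_{a,n}+\eta/n]_{[0,1]}-r(a),\qquad z_{a,n}=[r(a)+\bar\varepsilon_{a,n}+b_n]_{[0,1]}-r(a)-\gamma .$$
Put $x_{a,0}=y_{a,0}=1-r(a)$ and $z_{a,0}=0$. Define
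$$F_{a,n}=f\big(y_{a,n}\vee(-\gamma)\big),\qquad G_{a,n}=(z_{a,n})_+ .$$
Then $F_{a,n}\le f(1)\vee f(-\gamma)\le A(s)$ and $G_{a,n}\le1$. If $s=\eta$, then $G_{a,n}=0$.

For $s=\eta$, let $\mathcal E$ be the sure event. Otherwise let $\mathcal E=\{\bar\varepsilon_{a,n}\ge-b_n\text{ for all }a,n\}$, whose complement has probability at most $\sum_{a,n}\delta/(Kn(n+1))=\delta$. In both cases, $x_{a,n}\ge-\gamma$ on $\mathcal E$.

On $\mathcal E$ we have $f(x_{a,n})\le F_{a,n}+G_{a,n}$. Indeed, dropping subscripts:

- if $x=y$, then $f(x)=F$;
- if $x=z\ge0$, then $f(x)\le G$;
- if $x=z<0$, then $y\vee(-\gamma)\le x<0$, so $f(x)\le F$.

By (2) and (4), on $\mathcal E$,
$$\mathrm{Regret}(T)\le\sum_{t=1}^T\mathbb E_{a\sim\pi_t}\big[F_{a,N_{t-1}(a)}+G_{a,N_{t-1}(a)}\big].\tag{5}$$

**Step 2: Small errors.** Let $n\ge1$. The number $y_{a,n}$ lies between $0$ and $\bar\varepsilon_{a,n}+\eta/n$. If $y_{a,n}\ge0$, then $F_{a,n}\le f((\bar\varepsilon_{a,n})_+)+\eta/n$. If $-1/\eta\le y_{a,n}<0$, then $F_{a,n}\le\eta y_{a,n}^2\le\eta\bar\varepsilon_{a,n}^2$. Also $F_{a,0}\le\eta/2$. Hence
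$$\sum_a\sum_{n=0}^{T-1}F_{a,n}\le2\eta K\log(eT)+\eta H_T+\sum_aS_a,\tag{6}$$
where
$$H_T=\sum_a\sum_{n=1}^T\bar\varepsilon_{a,n}^2,\qquad S_a=\sum_{n\ge1}F_{a,n}\mathbb 1\{y_{a,n}<-1/\eta\}.$$
Lemma C.1 controls $H_T$.

**Step 3: Large underestimates.** For integers $1\le u\le\lceil s\rceil$, let
$$M_{a,u}=\sup_{n\ge1}\Big\{-\frac u\eta\,n\bar\varepsilon_{a,n}-\frac{nu^2}{2\eta^2}\Big\}.$$
Ville's inequality gives $\mathbb P(M_{a,u}>m)\le e^{-m}$. Therefore
$$\mathbb E(M_{a,u}-u)_+\le e^{-u},\qquad \mathbb Ee^{(M_{a,u}-u)_+/2}\le1+e^{-u}.$$
If $y_{a,n}<-u/\eta$, then $-\bar\varepsilon_{a,n}>\eta/n+u/\eta$, and so $M_{a,u}>u+nu^2/(2\eta^2)$. This can happen for at most $2\eta^2u^{-2}(M_{a,u}-u)_+$ values of $n$.

Assign each term of $S_a$ to the largest $u\le\lceil s\rceil$ with $y_{a,n}<-u/\eta$. That term is at most $e^{u+1}/\eta$. Thus
$$S_a\le\sum_{u=1}^{\lceil s\rceil}w_u(M_{a,u}-u)_+,\qquad w_u=\frac{2\eta e^{u+1}}{u^2}.$$
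By (3), $W=\sum_uw_u\le CA(s)$. Moreover $\sum_uw_ue^{-u}\le9\eta$. It follows that $\mathbb ES_a\le9\eta$ and, by Jensen's inequality,
$$\mathbb Ee^{S_a/(2W)}\le\sum_u\frac{w_u}W(1+e^{-u})\le e^{9\eta/W}.$$
The $S_a$ are independent. So with probability at least $1-e^{-\xi}$,
$$\sum_aS_a\le18\eta K+CA(s)\xi.\tag{7}$$

**Step 4: The lowered bonus.** Suppose $s<\eta$, so that $s\ge L\ge\log2$. Put $\gamma'=(s-1/4)/\eta$. Since $x_+\le1/(4\eta)+\eta x^2$ for all real $x$,
$$G_{a,n}\le\big((b_n\wedge1)+(\bar\varepsilon_{a,n})_+-\gamma\big)_+\le\big((b_n\wedge1)-\gamma'\big)_++\eta\bar\varepsilon_{a,n}^2 .$$
For $n<T$ we have $b_n^2\le2\ell_T/n$, where $\ell_T=\ell+\log(KT^2)$. Therefore
$$\sum_{n=1}^{T-1}\big((b_n\wedge1)-\gamma'\big)_+=\int_{\gamma'}^1\#\{1\le n<T:b_n>x\}\,dx\le2\ell_T\Big(\frac1{\gamma'}-1\Big).$$
Now $1/\gamma'\le\eta/s+\eta/s^2$, and $\log(KT^2)/s\le C\log(eT)$. Hence
$$\sum_a\sum_{n=0}^{T-1}G_{a,n}\le\Big(B(s)+\frac{2\eta K}{s^2}\Big)\ell+C\eta K\log(eT)+\eta H_T.\tag{8}$$

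**Step 5: Conclusion.** Each pair $(a,n)$ equals $(a_t,N_{t-1}(a_t))$ for at most one $t$. So (6) and (8) bound the sums of $F$ and $G$ over the realized pulls. The right side of (5) has the same expectation as these realized sums. Part 1 follows from $\mathbb EH_T\le K\log(eT)$ and $\mathbb ES_a\le9\eta$.

For part 2, apply Lemma C.2(a) to $F$ with $\alpha=1$. If $s<\eta$, apply it also to $G$ with $\alpha=1/s$. Together with Lemma C.1 and (7), this excludes at most four events, each of probability at most $e^{-\xi}$.

Outside these events, for all $T$, the $F$-terms in (5) total at most $C\eta K\log(eT)+CA(s)\xi$. When $s<\eta$, the $G$-terms total at most
$$\Big(1+\frac1s\Big)\Big(B(s)+\frac{2\eta K}{s^2}\Big)\ell+C\eta K\log(eT)+C\eta\xi+(1+s)\xi .$$
In that case $B(s)/s\le2\eta K/s^2$ and $1+s\le C\eta\le CA(s)$. This proves part 2. ∎

### A.2 Proof of Proposition 4.4

Put $\ell'=\log(KT/\delta)$. On this instance $\pi_r^*=\pi^{\mathsf{ref}}$, and KL-UCB uses the index $\hat r_t(a)=1\wedge\sqrt{2\ell'/(N_t(a)\vee1)}$.

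By Azuma's inequality and a union bound, with probability tending to one,
$$\Big|N_t(a)-\sum_{i\le t}\pi_i(a)\Big|\le t^{2/3}\quad\text{for all }a\text{ and all }T^{1/3}\le t\le T.$$
We work on this event. Since $\pi_t\ge e^{-\eta}\pi^{\mathsf{ref}}$, the indices tend to zero uniformly over $t\ge T^{1/3}$. Consequently $N_t(a)=(1+o(1))t\pi^{\mathsf{ref}}(a)$ uniformly over $t\ge\sqrt T$. For these $t$, a second-order expansion gives
$$\eta^{-1}\mathsf{KL}(\pi_{t+1}\|\pi^{\mathsf{ref}})=(1+o(1))\frac\eta2\mathrm{Var}_{\pi^{\mathsf{ref}}}(\hat r_t)=(D+o(1))\frac{\eta\ell'}t .$$
Summing over $\sqrt T\le t<T$ proves the claim. ∎

## Appendix B: Missing Proofs in Section 5

Label the arms so that arm $1$ has the largest reference mass, and write $\pi_{\min}=\min_a\pi^{\mathsf{ref}}(a)$. For real $t\in[0,T]$, let $\Pi_j(t)=\int_0^t\pi_{\lceil\tau\rceil}(j)\,d\tau$.

The function $\psi$ is convex and positively homogeneous. It satisfies
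$$\psi(x,y)\ge(\sqrt x-\sqrt y)^2,\qquad \psi(x,y)\ge\lambda x-(e^\lambda-1)y\quad\text{for all real }\lambda.\tag{9}$$
By (2) and Jensen's inequality, for any times $t_j\in(0,T]$,
$$\eta\,\mathrm{Regret}(T)=\sum_j\int_0^T\psi\big(\pi_{\lceil\tau\rceil}(j),\pi_r^*(j)\big)\,d\tau\ge\sum_j\psi\big(\Pi_j(t_j),\,t_j\pi_r^*(j)\big).\tag{10}$$

### B.1 The Deadline Lemma

Fix $v\in(0,\eta]$. The *base instance* gives mean $v/\eta$ to arm $1$ and mean $0$ to the others. Write $\mathbb P_0$ for its law and $p_j$ for its optimal probabilities. For $j\ge2$,
$$\pi_{\min}e^{-v}\le p_j=\frac{\pi^{\mathsf{ref}}(j)}{\pi^{\mathsf{ref}}(1)e^v+1-\pi^{\mathsf{ref}}(1)}\le\frac1{1+e^v}.\tag{11}$$
For $\theta\in(0,1)$ and $u\in(0,v]$, define
$$\kappa(u)=\sqrt{\frac{1+e^u}2},\qquad n(u)=\frac{2\theta^3\eta^2\ell}{u^2},\qquad t_j(u)=\frac{\big(\sqrt{\eta R}+\sqrt{n(u)}\big)^2}{p_j\,\kappa(u)^2}.$$

**Lemma B.1.** If the algorithm is $(R,\delta)$-safe, $j\ge2$ and $t_j(u)\le T$, then
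$$\mathbb P_0\big(\Pi_j(t_j(u))<n(u)\big)\le\beta:=2\delta^{\theta^2(1-\theta)^2}.$$

*Proof.* Write $t=t_j(u)$, $n=n(u)$ and $d=u/\eta\le1$. Let $\mathbb P_1$ be the law when the mean of arm $j$ is raised to $d$. By (11), $p_j\le1/(1+e^u)$. The optimal probability of arm $j$ therefore becomes
$$q=\frac{p_je^u}{1+p_j(e^u-1)}\ge p_j\kappa(u)^2 .$$
Thus $\sqrt{tq}\ge\sqrt{\eta R}+\sqrt n$. By (9) and (10), the event $\Pi_j(t)<n$ forces regret greater than $R$ on the new instance. Hence $\mathbb P_1(\Pi_j(t)<n)\le\delta$.

Let $m=n/\theta=2\theta^2\ell/d^2$ and
$$E=\{\Pi_j(t)<n,\ N_{\lceil t\rceil-1}(j)\le m\}.$$
This event is determined by the first $\lfloor m\rfloor$ rewards of arm $j$, the rewards of the other arms, and the learner's randomness. The likelihood ratio $Z=d\mathbb P_0/d\mathbb P_1$ of these variables satisfies
$$(\mathbb E_1Z^{1/\theta})^\theta=\exp\Big(\big(\theta^{-1}-1\big)\frac{\lfloor m\rfloor d^2}2\Big)\le e^{\theta(1-\theta)\ell}.$$
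Hölder's inequality gives $\mathbb P_0(E)\le e^{\theta(1-\theta)\ell}\delta^{1-\theta}=\delta^{(1-\theta)^2}$.

By Lemma C.2(b), the rest of the event $\{\Pi_j(t)<n\}$ has probability at most
$$e^{-\psi(m,\theta m)}\le e^{-m(1-\theta)^2/2}\le\delta^{\theta^2(1-\theta)^2}.$$
Adding the two bounds proves the lemma. ∎

### B.2 Proof of Theorem 5.1

Take $R=2^{-10}A(s)\ell$, $\theta=1/2$ and $u=v=\eta\wedge2s$. Then
$$n:=n(v)=\frac{\eta^2\ell}{4v^2}\ge\frac{\eta^2\ell}{16s^2},\qquad\beta\le\frac18 .$$
We have $\kappa(s)-1=(\kappa(s)^2-1)/(\kappa(s)+1)\ge\frac12\sinh(s/2)$, so $(\kappa(s)-1)^2\ge\phi(s)/16$. It follows that $\sqrt{\eta R}\le\frac12(\kappa(s)-1)\sqrt n$.

Define $w$ by $p_jt_j(v)=ne^{-w}$; it does not depend on $j$. The derivative of $2\log\kappa$ is at least $1/2$ on $[0,\infty)$, and in particular $\kappa(s)\ge e^{s/4}$. Therefore
$$w\ge2\log\frac{\kappa(v)}{\kappa(s)}+2\log\frac{2\kappa(s)}{\kappa(s)+1}\ge\frac{v-s}2+1-e^{-s/4}\ge\frac{v-s}2+\frac{s\wedge1}5 .$$
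Since $v\ge\eta\wedge\log2$, we have $n\le(1+\eta)^2\ell$. By (11), $t_j(v)\le ne^v/\pi_{\min}\le T$, so Lemma B.1 applies.

By Markov's inequality, with $\mathbb P_0$-probability at least $3/4$, at least half of the arms $j\ge2$ satisfy $\Pi_j(t_j(v))\ge n$. On this event, (10) gives
$$\mathrm{Regret}(T)\ge\frac{K-1}{2\eta}\,\psi(n,ne^{-w})=\frac{K-1}{2\eta}\,n\,\phi(-w)\ge\frac{c\eta K\ell}{s^2}\,(w\wedge w^2).$$
If $s<\log2$, then $s=\eta$ and $B(s)=0$, and the right side is at least $c\eta K\ell$. If $s\ge\log2$, then $w\wedge w^2\ge c(1+v-s)$. The claim then follows from
$$\frac{\eta(v-s)}{s^2}=\frac{\eta\,\big((\eta-s)\wedge s\big)}{s^2}\ge\frac\eta s-1.\qquad∎$$

### B.3 Proof of Theorem 5.2

The upper bound is Corollary 4.2. For the lower bound, fix an $(R,\delta)$-safe algorithm.

**Step 1: $R\ge c\eta K\log T$.** As in Ji et al. (2026), we use one uniform prior for all rounds. We need a bound in probability, so we combine it with a small-ball estimate.

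Let $h=1\wedge\eta^{-1}$. Set $r(1)=h$, and draw $r(2),\dots,r(K)$ independently and uniformly from $[0,h]$. Probabilities in this step include the prior. For $j\ge2$, write $\mu_j=\pi^{\mathsf{ref}}(j)$ and $q_j=\pi_r^*(j)$. Then $\mu_j/e\le q_j\le e\mu_j$ and $q_j\le1/2$, so
$$\frac{\partial\sqrt{q_j}}{\partial r(j)}=\frac\eta2\sqrt{q_j}\,(1-q_j)\ge\frac{\eta\sqrt{\mu_j}}7 .\tag{12}$$
We may assume $R\le\frac16\eta K\log T$. Fix $j\ge2$ and an integer $t\in[\sqrt T,T]$. Since $\Lambda^2\le T^{1/3}$ and $\frac16\log T\le T^{1/6}$,
$$t\mu_j\ge\max\{1,\eta^2,\eta R\}.$$
Let $m=\lceil64t\mu_j\rceil\le65t\mu_j$. If $\mathrm{Regret}(T)\le R$, then (9) and (10) give $\Pi_j(t)\le(\sqrt e+1)^2t\mu_j\le8t\mu_j$. Lemma C.2(b) therefore yields
$$\mathbb P\big(\mathrm{Regret}(T)\le R,\ N_{t-1}(j)>m\big)\le1/8.\tag{13}$$

Next, condition on the means and rewards of the other arms and on the learner's randomness. On $\{N_{t-1}(j)\le m\}$, the number $\pi_t(j)$ is a function of the first $m$ rewards $Y$ of arm $j$. Let $c_1=1/480$. By (9) and (12), the inequality $\psi(\pi_t(j),q_j)\le c_1^2\eta^2/t$ confines $r(j)$ to an interval determined by $Y$, of length at most $\Delta=14c_1/\sqrt{t\mu_j}$.

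Let $g_\rho$ be the density of $Y$ when $r(j)=\rho$. The probability that $r(j)$ lies in such an interval is at most
$$\frac\Delta h\int\sup_{\rho\in[0,h]}g_\rho(y)\,dy=\frac\Delta h\Big(1+h\sqrt{\frac m{2\pi}}\Big)\le60c_1=\frac18 .$$
The integral is evaluated by passing to the sample mean, and the inequality uses $1/h\le\sqrt{t\mu_j}$.

Combining this with (13) and $\delta\le1/2$, we get
$$\mathbb P\big(\mathrm{Regret}(T)\le R,\ \psi(\pi_t(j),q_j)>c_1^2\eta^2/t\big)\ge1/4.$$
Summing over $j$ and $t$, and using $T\ge64$,
$$R\ge\mathbb E\big[\mathrm{Regret}(T)\mathbb 1\{\mathrm{Regret}(T)\le R\}\big]\ge\frac{c_1^2\eta(K-1)}4\sum_{\sqrt T\le t\le T}\frac1t\ge c\eta K\log T .$$

**Step 2: $R\ge c\Gamma\ell$.** If $\delta>2^{-64}$, this follows from Step 1 and (3). Otherwise, Theorem 5.1 applies to every $s\in[s_*,\eta\wedge2L]$, because $\Lambda^2e^{2s}\le\Lambda^6$. For each such $s$, either $R>2^{-10}A(s)\ell$ or the conclusion of that theorem holds. Since $\delta<3/4$, in both cases
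$$R\ge c\,\ell\,\min\Big\{A(s),\ B(s)+\frac{\eta K}{1+s^2}\Big\}.$$
Taking $s=s_*$, and using (3) with $e^{s_*}\le K$, gives $R\ge cA(s_*)\ell$. This suffices when $\eta\le L$.

When $\eta>L$, take also $s=L+w$ with $w=L\wedge\frac{\eta-L}2$. Then $B(s)\ge B(L)/4$, and $A(s)\ge c\eta Kw/L^2\ge cB(L)$. Hence $R\ge cB(s_*)\ell$ as well. ∎

### B.4 Proof of Theorem 5.3

The assumption on $\eta$ gives
$$\frac\eta L\le\frac{1+\epsilon}\epsilon\Big(\frac\eta L-1\Big).\tag{14}$$
In Corollary 4.2, the terms other than $B(L)\ell$ total at most $C(M^{-1}+L^{-1})\eta K\ell/L$. By (14), this proves the upper bound for large $M$.

For the lower bound, fix an $(R,\delta)$-safe algorithm. We may assume $R\le B(L)\ell$. For $0<\alpha<\epsilon\wedge\frac12$, set
$$\theta=1-\alpha,\qquad s=(1+\alpha)L,\qquad v=\eta\wedge(L/\alpha),$$
so that $s<v$. By (11), for $u\in[s,v]$,
$$t_j(u)\le C\eta^2K^{1+1/\alpha}\ell/\pi_{\min}\le T,$$
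once $M$ is large in terms of $\alpha$. So Lemma B.1 applies to all these deadlines.

Fix $j\ge2$ and define $\lambda(\tau)=\int_s^v\mathbb 1\{\tau\le t_j(u)\}\,du$. Because $t_j$ is decreasing,
$$e^{\lambda(\tau)}-1=\int_s^ve^{u-s}\,\mathbb 1\{\tau\le t_j(u)\}\,du .$$
Apply the second inequality in (9) with $\lambda(\tau)$, and exchange the integrals:
$$\int_0^T\psi\big(\pi_{\lceil\tau\rceil}(j),p_j\big)\,d\tau\ge\int_s^v\Big[\Pi_j(t_j(u))-p_jt_j(u)e^{u-s}\Big]du.\tag{15}$$
The definition of $t_j$ gives $p_jt_j(u)e^u\le4(\eta R+n(u))$.

Let $I=\int_s^vn(u)\,du=2\theta^3\eta^2\ell\,(1/s-1/v)$. By Lemma B.1 and Markov's inequality, with $\mathbb P_0$-probability at least $3/4$,
$$\sum_{j\ge2}\int_s^vn(u)\,\mathbb 1\{\Pi_j(t_j(u))<n(u)\}\,du\le4\beta(K-1)I .$$
This event intersects $\{\mathrm{Regret}(T)\le R\}$. On the intersection, (10) and (15) give
$$\eta R\ge(K-1)\big[(1-4\beta-4e^{-s})I-4\eta R\,ve^{-s}\big].$$
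Rearranging,
$$R\ge\frac{1-4\beta-4e^{-s}}{1+4Kve^{-s}}\cdot2\theta^3(K-1)\Big(\frac\eta s-\frac\eta v\Big)\ell .$$
For fixed $\alpha$, the first factor tends to one as $M\to\infty$, because $\beta\to0$ and $Kve^{-s}\le LK^{-\alpha}/\alpha$. By (14),
$$\frac\eta s-\frac\eta v\ge\frac\eta L-1-\frac{2\alpha\eta}L\ge\Big(1-\frac{2\alpha(1+\epsilon)}\epsilon\Big)\Big(\frac\eta L-1\Big).$$
Choosing $\alpha$ small and then $M$ large gives $R\ge(1-\epsilon)B(L)\ell$. ∎

## Appendix C: Auxiliary Lemmas

We use two classical results. Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $e^\xi$ with probability at most $e^{-\xi}$. Hardy's inequality (Hardy et al., 1934, Theorem 326) says that
$$\sum_n\Big(\frac{x_1+\dots+x_n}n\Big)^2\le4\sum_nx_n^2 .$$

**Lemma C.1.** We have $\mathbb EH_T\le K\log(eT)$. With probability at least $1-e^{-\xi}$, $H_T\le C(K\log(eT)+\xi)$ for all $T$.

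*Proof.* The first claim holds because $\mathbb E\bar\varepsilon_{a,n}^2\le1/n$.

Let $U$ be the $T\times T$ matrix that maps a sequence to its running means. Its singular values satisfy $\sigma_i^2\le4$ by Hardy's inequality, and $\sum_i\sigma_i^2=\sum_{n\le T}1/n\le\log(eT)$. Following Hsu et al. (2012), introduce an independent standard Gaussian vector $g$. For the noise vector $\varepsilon$ of one arm,
$$\mathbb Ee^{\|U\varepsilon\|^2/16}=\mathbb Ee^{\langle g,U\varepsilon\rangle/\sqrt8}\le\mathbb Ee^{\|U^\top g\|^2/16}=\prod_i\Big(1-\frac{\sigma_i^2}8\Big)^{-1/2}\le e^{\log(eT)/8}.$$
The arms are independent, so $\mathbb P(H_T>2K\log(eT)+16x)\le e^{-x}$. Take a union bound over $T=2^k$, $k\ge0$, with $x=\xi+(k+1)\log2$. The claim follows because $H_T$ increases with $T$. ∎

**Lemma C.2.**

(a) Let $g_t:[K]\to[0,M]$ be determined before $a_t$ is drawn, and let $\alpha>0$. With probability at least $1-e^{-\xi}$, for all $T$,
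$$\sum_{t\le T}\mathbb E_{\pi_t}g_t\le(1+\alpha)\sum_{t\le T}g_t(a_t)+(1+\alpha^{-1})M\xi .$$

(b) For every integer $k\ge0$ and all $m\ge n>0$,
$$\mathbb P\big(N_k(j)>m,\ \Pi_j(k)\le n\big)\le e^{-\psi(m,n)}.$$

*Proof.* (a) By convexity, $e^{-\alpha x}\le1-(1-e^{-\alpha})x\le1-\frac{\alpha}{1+\alpha}x$ for $x\in[0,1]$. Hence
$$\exp\Big(\frac{\alpha}{(1+\alpha)M}\sum_{t\le T}\mathbb E_{\pi_t}g_t-\frac\alpha M\sum_{t\le T}g_t(a_t)\Big)$$
is a supermartingale, and Ville's inequality applies.

(b) The process $\exp(\lambda N_k(j)-(e^\lambda-1)\Pi_j(k))$ is a supermartingale. Apply Markov's inequality with $\lambda=\log(m/n)$. ∎
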